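# The Exact Trade-off Between Rewards and Travel Costs in the Metric Target Visitation Problem with Acyclic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Target Visitation Problem (TVP) asks for a route through $n$ sites that balances travel costs against rewards for visiting one site before another. We determine how much reward additional travel can buy in polynomial time. Let the costs be metric but possibly asymmetric, let the rewards be non-negative and acyclic, and let $B^*$ be the cost of a cheapest route that collects all rewards. For fixed $0<\delta\le 1/2$ and $\varepsilon>0$, our randomized algorithm finds a route of cost at most $n^\delta B^*$ whose expected share of the rewards is at least $\frac{1}{2(1-\delta)}-\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves the share $\frac{1}{2(1-\delta)}+\varepsilon$. Under the same assumption, $1/2$ is the threshold for metric instances with arbitrary non-negative rewards when a constant factor is conceded on the costs. We also show that the optimal trade-off cannot be attained relative to Mallach's strongest linear relaxation, even after adding complete descriptions of its path part and its ordering part.

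**Keywords and phrases** Route planning, Traveling salesman problem, Linear ordering problem, Precedence constraints, Approximation algorithms, Hardness of approximation

## 1 Introduction

A solution of the Target Visitation Problem (TVP) is an ordering of $n$ sites, called a *route*. It earns a reward $p_{uv}$ if $u$ is visited at any time before $v$, and it pays a cost $c_{uv}$ if $v$ directly follows $u$. The aim is to maximize rewards minus costs. The problem thus contains both the Linear Ordering Problem (LOP) and the Asymmetric Hamiltonian Path Problem (AHPP).

In typical applications, the rewards express urgencies in a relief mission, or the wish to make a pickup before a delivery. Such preferences are *acyclic*: all of them can be met, and only the travel costs stand in the way. The TVP is then a version of the precedence-constrained traveling salesman problem in which precedences may be given up to save travel. The basic question is at what rate an efficient algorithm can exchange one for the other.

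The TVP goes back to Grundel and Jeffcoat [8]. Hildenbrandt [10] developed integer programs and polyhedral results, and Hungerländer [11] gave a semidefinite relaxation. Mallach [15] strengthened the integer programs. In his experiments, large gaps remain even for the best relaxation, and improving the bounds is the main difficulty.

Here we answer the question above for metric, possibly asymmetric costs and non-negative acyclic rewards. Suppose that a route may cost $n^\delta$ times as much as a cheapest route meeting all preferences, where $0<\delta\le1/2$ is fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the expected reward shares that can be guaranteed in randomized polynomial time is exactly

$$\rho(\delta):=\frac{1}{2(1-\delta)}$$

(Theorems 7 and 11). For example, a factor $n^{1/4}$ buys two thirds of the rewards, and a factor $n^{1/3}$ buys three quarters. On the hard instances, the LOP and the AHPP are each trivial, so the difficulty comes entirely from their coupling.

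Section 2 fixes notation and reviews related results. The algorithm is developed in Section 3 and the matching hardness result in Section 4. Section 5 treats arbitrary non-negative rewards and the relaxations of [15], and Section 6 concludes.

## 2 Preliminaries and Related Work

For a route $\pi$, with $\pi(u)$ the position of site $u$, let

$$p(\pi):=\sum_{\pi(u)<\pi(v)}p_{uv},\qquad c(\pi):=\sum_{\pi(v)=\pi(u)+1}c_{uv}.$$

Throughout, the rewards are non-negative rationals with sum $P$. The costs are *metric*, meaning non-negative integers with $c_{vv}=0$ and $c_{uw}\le c_{uv}+c_{vw}$. Symmetry is not assumed. Skipping visits never increases the cost of a walk.

An instance is *acyclic* if the pairs $(u,v)$ with $p_{uv}>0$ form an acyclic digraph. We write $\prec$ for its transitive closure. The routes with $p(\pi)=P$ are the linear extensions of $\prec$, and $B^*$ denotes their minimum cost.

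A set $Y\subseteq X$ is an *ideal of $X$* if $u\in X$, $v\in Y$ and $u\prec v$ imply $u\in Y$. An example is $X[v]:=\{u\in X:u\preceq v\}$. An ordered partition of $X$, possibly with empty parts, is *monotone* if every union of initial parts is an ideal of $X$.

The two parent problems have been studied extensively. The metric AHPP has an $\alpha$-approximation for an absolute constant $\alpha$ [7, 18]. We let $H$ be a route computed by such an algorithm, so $c(H)\le\alpha\,c(\sigma)$ for every route $\sigma$. For the LOP, a random ordering collects half of the rewards, and a better constant ratio is Unique-Games-hard [9]. Hardness results for the LOP say nothing about acyclic instances, on which it is solved by topological sorting. Orderings with a limited number of positions are studied in [13].

The closest earlier work treats precedences as hard constraints. Charikar, Motwani, Raghavan and Silverstein [5] proved an inapproximability bound of a power of $\log n$ under a quasi-polynomial complexity assumption. For symmetric costs and $\ell$ disjoint chains, Armbruster, Mnich and Nägele [1] obtain the ratio $\ell+\frac12+e^{-\ell}$. Our algorithm handles arbitrary partial orders and asymmetric costs. Our lower bound is polynomial, and it holds even if a constant share of the preferences may be violated.

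Several ingredients are borrowed. Random delays come from packet routing [14], and taking the earliest of several delayed arrivals resembles the clustering in [16]. Lemma 5 adapts an argument of Asadpour et al. [2]. Acyclic digraphs on which coarse orderings perform badly appear in [4, 9], and Lemma 8 is a version with a sharp constant. Lemma 10 applies the covering approach of Feige and Kilian [6], together with standard random sparsification, to a theorem of Chan [3].

## 3 A Randomized Algorithm for Acyclic Preferences

The algorithm builds a hierarchy of monotone partitions with $d$ levels. It respects $j$ randomly chosen levels and scrambles the others, so a preference is met with probability about $\frac12+\frac{j}{2d}$. Each respected level costs a factor $\gamma$ in travel. Splitting down to single sites would require $\gamma^d\approx n$. The main point is that one can stop at $\gamma^d\approx n/\gamma^j$ and still meet all preferences inside the last parts.

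We first reduce to sets of sites that lie on a cheap cycle. For an interval $I$ of consecutive sites of $H$, let $\ell(I)$ be the cost of the cycle that follows $H$ through $I$ and then returns to the first site of $I$.

► **Lemma 1.** *For every route $\sigma$, the route $H$ can be cut into intervals that $\sigma$ also visits one after the other, in the same order, and that satisfy $\sum_I\ell(I)\le2c(H)+c(\sigma)$.*

**Proof.** Take the strongly connected components of the union of the paths $H$ and $\sigma$. Both paths visit them one after the other, in their unique topological order. Inside a component, some simple path leads from the last site on $H$ to the first. Its cost is at most the cost of $H$ and $\sigma$ inside that component. ◀

Fix integer constants $d\ge1$, $0\le j\le d$ and $\kappa\ge2$. The $O$-notation in this section may depend on them. Given a number $B\ge0$, put

$$\gamma:=\lfloor n^{1/(d+j)}\rfloor,\qquad m:=2\gamma,\qquad D_h:=B\gamma^{-h}\quad(0\le h\le d).$$

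We assume that $n$ is large enough for $\gamma\ge2$. Then

$$\gamma^d\le n,\qquad nD_d=O(\gamma^j)B,\qquad \ln n=O(\gamma).\tag{1}$$

Call a non-empty set of sites *$h$-short* if it has a linear extension of cost at most $D_h$. Non-empty subsets of $h$-short sets are $h$-short. Since shortness is hard to test, we use the following substitute.

► **Definition 2.** *Let $X$ be a non-empty set of sites. A $d$-certificate for $X$ is a linear extension $v_1,\dots,v_r$ of $X$ with $c_{v_iv_k}\le3D_d$ for all $i<k$. Its entry is $v_1$ and its exit is $v_r$.*

*For $h<d$, an $h$-certificate consists of a monotone partition $X_1,\dots,X_m$ of $X$, waypoints $z_0,\dots,z_m\in X$, and a family of children for each part, such that for all $t$:*

1. *$c_{z_{t-1}z_t}\le4D_h$, and $c_{z_{t-1}v},\,c_{vz_t}\le4D_h$ for all $v\in X_t$;*
2. *the children of $X_t$ are $(h+1)$-certified ideals of $X_t$ whose union is $X_t$;*
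3. *if $z_{t-1}\ne z_t$, then $X_t$ has at most one child.*

*Its entry is $z_0$ and its exit is $z_m$.*

► **Lemma 3.** *There is a polynomial-time procedure that, given $X$ and $h$, returns an $h$-certificate for $X$ or fails. It does not fail if $X$ is $h$-short.*

**Proof.** We use downward induction on $h$ and write $D=D_h$. For $v\in X$, let

$$g(v):=|\{w\in X:c_{wv}\le D\}|,\qquad \bar g(v):=\max_{u\in X[v]}g(u).$$

Sort $X$ by non-decreasing $\bar g$, breaking ties by a linear extension. The result $v_1,\dots,v_r$ is a linear extension. The procedure fails unless $c_{v_iv_k}\le3D$ for all $i<k$.

An $h$-short set passes this test. Indeed, between any two of its sites, one direction costs at most $D$. If $c_{uv}>2D$, then every $w$ counted by $g(v)$ has $c_{uw}>D$ and is therefore counted by $g(u)$. The site $u$ is counted by $g(u)$ but not by $g(v)$. Hence $g(u)\le g(v)$ implies $c_{uv}\le2D$, as in the classical argument for kings in tournaments. If $u$ is sorted before $v$, then $g(u)\le\bar g(v)=g(w)$ for some $w\in X[v]$. Thus $c_{uv}\le c_{uw}+c_{wv}\le3D$. This settles the case $h=d$.

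For $h<d$, set $z_0:=v_1$ and $R:=X$, and do the following for $i=1,\dots,\gamma$.

- Let $A$ be the longest prefix of $R$, in sorted order, on which the procedure succeeds at level $h+1$. If there is none, let $A=\emptyset$.
- Put $R':=R\setminus A$. Let $z$ be the first site of $R'$, or $z=v_r$ if $R'=\emptyset$.
- Call a set $R'[v]$ with $v\in R'$ *good* if the procedure succeeds on it at level $h+1$ and $c_{uz}\le4D$ for all its sites $u$. Let $Y$ be the union of the good sets.
- Put $X_{2i-1}:=A$, $X_{2i}:=Y$, $z_{2i-1}:=z_{2i}:=z$, and $R:=R'\setminus Y$.

A non-empty $A$ is its own child, and the children of $Y$ are the good sets. The procedure succeeds if $R$ ends up empty. The partition is then monotone, because we always remove ideals of the remaining set. Every move in condition 1 is either forward in the sorted order, trivial, or tested explicitly. Conditions 2 and 3 hold by construction. Each call makes at most $2\gamma n$ recursive calls, and the depth is constant.

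Now let $\sigma$ be a linear extension of $X$ of cost at most $D$. Cut it by accumulated cost into consecutive, possibly empty segments $Q_1,\dots,Q_\gamma$, each of cost at most $D_{h+1}$. We claim that iteration $i$ removes what is left of $Q_i$.

By induction on $i$, the set $Q:=Q_i\cap R$ is an initial part of $R$ in the order $\sigma$. If $R'=\emptyset$, there is nothing to show. Otherwise the recursive call fails on $A\cup\{z\}$, so this set contains some $w\notin Q$. Every $u\in Q$ precedes $w$ in $\sigma$, and so $c_{uz}\le c_{uw}+c_{wz}\le4D$. For $v\in Q\setminus A$, the set $R'[v]$ lies in $Q$. It is therefore $(h+1)$-short and good. Hence $Q\subseteq A\cup Y$. ◀

For the next three lemmas, let $V$ be a $0$-certified set, and let $C$ be a cycle through exactly the sites of $V$ with $c(C)\le B$.

Children may overlap, so we next turn the certificate into a hierarchy of disjoint sets. A *slice of level $h$* is a set $S\subseteq V$ of one of two kinds.

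- A *shallow* slice contains no chain with more than $\gamma^{d-h}$ sites.
- A *covered* slice comes with a family of $h$-certified subsets of $V$, its *pieces*. Their union contains $S$, and $X\cap S$ is an ideal of $S$ for every piece $X$.

The only slice of level $0$ is $V$, which is its own piece. A slice $S$ of level $h<d$ is split into numbered, possibly empty subslices as follows.

If $S$ is shallow, let $r(v)$ be the size of a longest chain in $S$ that ends in $v$. Put $v$ into subslice number $\lceil r(v)/\gamma^{d-h-1}\rceil$, which is declared shallow.

If $S$ is covered, every piece $X$ draws an independent uniform *delay* $\xi_X\in\{0,\dots,m-1\}$. The *time* of $v\in S$ is

$$\tau(v):=\min\{\xi_X+t: X\text{ is a piece of }S,\ v\in X_t\}.$$

Let $S_\tau$ be the set of sites of $S$ with time $\tau\in\{1,\dots,2m-1\}$. Its *candidates* are the children of the parts $X_t$ with $\xi_X+t=\tau$. As long as some candidate contains more than $\gamma^{d-h-1}$ sites of $S_\tau$ that lie in no selected candidate, select it. The sites of $S_\tau$ in selected candidates form the covered subslice number $2\tau-1$, with these candidates as pieces. The other sites of $S_\tau$ form the shallow subslice number $2\tau$. All subslice numbers are smaller than $8\gamma$.

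► **Lemma 4.** *The subslices form a monotone partition of $S$ into slices of level $h+1$. For every $h\le d$, the slices of level $h$ have at most $n\gamma^{h-d}$ pieces in total.*

**Proof.** For shallow $S$, the first claim holds because $r$ increases strictly along chains. Let $S$ be covered, and let $u\prec v$ be sites of $S$. If $v\in X_t$, then $u\in X$, and so $u\in X_{t'}$ for some $t'\le t$. Thus $\tau(u)\le\tau(v)$.

The candidates cover $S_\tau$, and each candidate $Y$ meets $S_\tau$ in an ideal of $S_\tau$. To see the latter, let $Y$ be a child of $X_t$ with $\xi_X+t=\tau$. Let $u\prec v$ be sites of $S_\tau$ with $v\in Y$. As above, $u\in X_{t'}$ with $t'\le t$, and $\tau(u)=\tau$ forces $t'=t$. Since $Y$ is an ideal of $X_t$, we get $u\in Y$.

Consequently, subslice $2\tau-1$ is a covered slice and an ideal of $S_\tau$. A chain in subslice $2\tau$ lies in every candidate that contains its last site. By the selection rule, it has at most $\gamma^{d-h-1}$ sites. This rule also gives the bound on the number of pieces for levels $h\ge1$. For level $0$, the bound follows from (1). ◀

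The delays serve to spread the travel evenly. For a multiset $E$ of arcs on $V$, loops allowed, let $\chi^E$ be its multiplicity vector. Let $W(E)$ be the minimum cost of a circulation $f\ge\chi^E$ on $V$. An integral optimum can be computed in polynomial time.

► **Lemma 5.** *Let $E$ consist of at most $n$ independent random arcs, and let $f$ be a circulation with $f\ge\mathbb E\chi^E$. Then $\mathbb E\,W(E)\le3c(f)+(42\ln n+1)B$.*

**Proof.** Put $\Lambda:=21\ln n$ and $g:=f+\Lambda\chi^C$. For $\emptyset\ne U\subsetneq V$, let $g_U\ge\Lambda$ be the flow of $g$ leaving $U$. It equals the flow entering $U$. By the Chernoff bound, more than $2g_U$ arcs of $E$ leave $U$ with probability at most $e^{-g_U/3}$.

For an integer $k\ge1$, a connected weighted graph on at most $n$ vertices has at most $n^{2k}$ cuts within $k$ times the minimum [12]. Applied to the undirected version of $g$, this shows that at most $2n^{2k+2}$ sets satisfy $k\Lambda\le g_U<(k+1)\Lambda$. So the probability that some set $U$ is left by more than $2g_U$ arcs is at most $\sum_{k\ge1}2n^{2k+2}n^{-7k}\le1/n$.

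If there is no such set, Hoffman's circulation theorem gives a circulation between $\chi^E$ and $\chi^E+2g$. Then $W(E)\le c(E)+2c(g)$. In any case $W(E)\le nB$, because $c_{uv}+c_{vu}\le c(C)$ for all $u,v\in V$. Since $\mathbb E\,c(E)\le c(f)$, the claim follows. ◀

► **Lemma 6.** *In randomized polynomial time, one can find a closed walk from any prescribed site of $V$ that serves each site of $V$ at one designated visit. Its expected cost is $O(\gamma^{j+1})B$. For $u\prec v$ in $V$, it serves $u$ before $v$ with probability at least $(1-\frac1\kappa)\frac{d+j}{2d}$.*

**Proof.** *Labels.* Let $\Gamma:=8\gamma\kappa$, and choose a uniform $j$-element set $J\subseteq\{0,\dots,d-1\}$. The slice $V$ has the empty label, and subslices inherit the label of their parent. Each slice $S$ whose level is in $J$ draws a uniform shift $\theta_S\in\{0,\dots,\Gamma-1\}$. It appends the digit $(i+\theta_S)\bmod\Gamma$ to the label of its subslice number $i$. Finally, each slice of level $d$ appends a uniform digit from $\{1,\dots,\kappa\}$ to obtain its *full label*. These choices are independent of each other and of the delays.

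*The walk.* Represent each piece by the arc from its entry to its exit. For each full label, take a cheapest integral circulation containing the arcs of all level-$d$ pieces with that label. Add $C$, and follow an Euler tour from the prescribed site.

Sites of shallow slices with that label are served when the tour first reaches them. When the tour comes to the arc of a piece $X$ of a slice $S$, we replace this arc by a walk. It leads from the entry through the unserved sites of $X\cap S$, in certificate order, to the exit, and it serves these sites. The tours are concatenated in lexicographic order of their full labels.

*The order.* Fix all delays, and let $u\prec v$. If the two sites share a slice of level $d$, this slice is covered. The piece that serves $v$ contains $u$ at an earlier position, so $u$ is served first.

Otherwise, let $h$ be the last level at which they share a slice. By Lemma 4, the subslice of $u$ has the smaller number. If $h\in J$, then $u$ receives the smaller digit unless the shift wraps around between the two numbers. This has probability at most $8\gamma/\Gamma=1/\kappa$. If $h\notin J$, all later digits of $u$ and $v$ come from different slices, so they are independent and uniform. By symmetry, $u$ then has the smaller full label with probability at least $\frac12(1-\frac1\kappa)$. As $\Pr[h\in J]=j/d$, the stated probability follows.

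*The cost.* Fix $J$. Let $E_{h,\omega}$ be the multiset of arcs of level-$h$ pieces whose slice has label $\omega$, and put $\Phi_h:=\sum_\omega W(E_{h,\omega})$. Then $\Phi_0\le B$. To bound $\Phi_{h+1}$, condition on all choices at levels below $h$ and on the shifts at level $h$.

Take an optimal circulation for $E_{h,\omega}$. For each piece, reroute one unit of flow from its arc along its waypoints. This gives a circulation $f_\omega$ with

$$c(f_\omega)\le W(E_{h,\omega})+8\gamma D_h|E_{h,\omega}|.\tag{2}$$

For a label $\omega'$ of level $h+1$, define a multiset $A_{\omega'}$ as follows. It contains the arc $(z_{t-1},z_t)$ of a level-$h$ piece $X$ whenever the covered subslice for time $\xi_X+t$, in the slice of $X$, has label $\omega'$. Then

$$W(E_{h+1,\omega'})\le W(A_{\omega'})+16D_h|E_{h+1,\omega'}|.\tag{3}$$

Indeed, consider a selected child of $X_t$ with entry $a$ and exit $b$. Its certificate gives $c_{ab}\le8\gamma D_{h+1}=8D_h$. So the walk $z_{t-1},a,b,z_t$ costs at most $16D_h$. If $z_{t-1}=z_t$, we add this closed walk to the circulation. Otherwise $X_t$ has no other child, and we use the walk in place of the arc $(z_{t-1},z_t)$.

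If $h\notin J$, labels do not change and $W(A_\omega)\le c(f_\omega)$. If $h\in J$, fix one of the $\Gamma$ extensions $\omega'$ of $\omega$. In a covered slice $S$ with label $\omega$, there is at most one time $\tau_S$ whose covered subslice receives the label $\omega'$. If there is none, put $\tau_S:=0$. This value depends on the shift of $S$ but not on the delays.

For each piece $X$ of such a slice, let $e_X$ be its arc $(z_{t-1},z_t)$ with $t\equiv\tau_S-\xi_X\pmod m$. The multiset of the arcs $e_X$ contains $A_{\omega'}$. These arcs are independent, and $e_X$ is uniform among the $m$ waypoint arcs of $X$. Lemma 5, applied with $f_\omega/m$, gives

$$\mathbb E\,W(A_{\omega'})\le3c(f_\omega)/m+O(\ln n)B.\tag{4}$$

There are at most $\Gamma^j$ labels at each level, and $3\Gamma/m=12\kappa$. We sum (2)–(4) over the labels and use Lemma 4 and (1). In both cases,

$$\mathbb E\,\Phi_{h+1}\le12\kappa(\Phi_h+8\gamma nD_d)+16\gamma nD_d+O(\Gamma^j\ln n)B=12\kappa\Phi_h+O(\gamma^{j+1})B.$$

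Hence $\mathbb E\,\Phi_d=O(\gamma^{j+1})B$. The Euler tours cost at most $\kappa\Phi_d+\kappa\Gamma^jB$ in total. The walks that replace the arcs of the pieces have at most $2n$ steps altogether, each of cost at most $3D_d$. By (1), this proves the cost bound. ◀

► **Theorem 7.** *Fix $0<\delta\le1/2$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, on every acyclic metric instance, returns a route $\pi$ with $c(\pi)\le n^\delta B^*$ in which each pair $u\prec v$ is correctly ordered with probability at least $\rho(\delta)-\varepsilon$. In particular, $\mathbb E\,p(\pi)\ge(\rho(\delta)-\varepsilon)P$.*

**Proof.** For a large integer $s$, put $j:=\lfloor\delta s\rfloor-2$ and $d:=s-j$. Then $\frac{d+j}{2d}=\rho(j/s)$. Choose $s$ and $\kappa$ so that the probability in Lemma 6 is at least $\rho(\delta)-\varepsilon/2$. Note that $\gamma^{j+1}\le n^{\delta-1/s}$.

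For each interval $I$ of $H$, let $B_I$ be the least $B\in\{0,1,2,4,\dots\}$ such that $B\ge\ell(I)$ and the procedure of Lemma 3 finds a $0$-certificate for $I$. By dynamic programming, compute a monotone partition of $H$ into intervals that minimizes $\hat B:=c(H)+\sum_IB_I$.

Let $\sigma$ be a linear extension of cost $B^*$. The intervals that Lemma 1 gives for $\sigma$ form a monotone partition. By Lemma 3, they satisfy $B_I\le2\ell(I)+2c(\sigma|_I)$. Therefore $\hat B\le(5\alpha+4)B^*$.

Apply Lemma 6 to every chosen interval, and insert its closed walk into $H$ at the first site of the interval. Keeping only the designated visits gives a route of expected cost $O(n^{\delta-1/s})\hat B$. It meets all preferences between different intervals.

If this route costs more than $n^\delta\hat B/(5\alpha+4)$, return $H$ instead. For large $n$, this happens with probability at most $\varepsilon/2$ by Markov's inequality, and $c(H)\le\alpha B^*\le n^\delta B^*$. For bounded $n$, we find a cheapest linear extension by enumeration. ◀

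## 4 A Matching Hardness Result

A *harmonic chain* consists of sites $1,\dots,L$ with rewards $p_{st}=1/(t-s)$ for $s<t$ and $p_{st}=0$ otherwise. Its total reward is $P_L\ge L(\ln L-1)$. The next lemma bounds what a route can collect from such a chain in a limited number of passes.

► **Lemma 8.** *Divide a harmonic chain into $L/q$ consecutive periods of $q$ sites. Let a route, which may contain further sites, be cut into at most $M$ consecutive runs. Let $\mu_r$ be the largest fraction of period $r$ that lies in a single run, and let $\mu$ be the average of the $\mu_r$. Then the route collects at most*

$$\frac{P_L}{2}+\frac L2\Big(\ln M+\ln(2q)+3+\mu(1+\ln L)\Big)$$

*from the chain.*

**Proof.** Let $\phi(s)\in\{1,\dots,M\}$ be the run of site $s$. The collected reward is at most $\frac12(P_L+\Sigma_1+\Sigma_2)$, where

$$\Sigma_1:=\sum_{s<t}\frac{\operatorname{sgn}(\phi(t)-\phi(s))}{t-s},\qquad\Sigma_2:=\sum_{s<t:\ \phi(s)=\phi(t)}\frac1{t-s}.$$

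Hilbert's inequality [17] states that $|\sum_{s\ne t}z_t\bar z_s/(t-s)|\le\pi\sum_s|z_s|^2$ for complex numbers $z_s$. Taking $z_s=e^{\mathrm i\theta\phi(s)}$ gives, for every real $\theta$,

$$\Big|\sum_{s<t}\frac{\sin(\theta(\phi(t)-\phi(s)))}{t-s}\Big|\le\frac{\pi L}2.$$

For integers $|u|<M$, the discrete sine expansion of the sign function is

$$\operatorname{sgn}(u)=\sum_{0<k<M,\ k\text{ odd}}\frac2M\cot\Big(\frac{\pi k}{2M}\Big)\sin\Big(\frac{\pi ku}M\Big).$$

The $k$-th coefficient lies between $0$ and $4/(\pi k)$, so the coefficients sum to at most $\frac2\pi(\ln M+2)$. Hence $\Sigma_1\le L(\ln M+2)$.

Pairs in equal or adjacent periods contribute at most $L(1+\ln(2q))$ to $\Sigma_2$. For $i\ge1$, at most $\mu_rq^2$ pairs between the periods $r-i-1$ and $r$ share a run, and each has reward at most $1/(iq)$. Summing over $i$ and $r$ gives at most $L\mu(1+\ln L)$. ◀

Our source of hardness is the following result, which we state in the $k$-partite form in which it is proved.

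► **Theorem 9** (Chan [3])**.** *Let $k\ge3$ and $\zeta>0$, and let $G$ be a finite abelian group. Let $K$ be a proper subgroup of $G^k$ such that any two coordinates of a uniform element of $K$ are uniform on $G^2$. An instance consists of disjoint variable sets $U_1,\dots,U_k$ and a list of constraints $(u,a)\in(U_1\times\dots\times U_k)\times G^k$. An assignment $f:\bigcup_iU_i\to G$ satisfies $(u,a)$ if $(f(u_1),\dots,f(u_k))-a\in K$. It is NP-hard to distinguish between:*

- *YES: some assignment satisfies at least a fraction $1-\zeta$ of the constraints;*
- *NO: every assignment satisfies at most a fraction $|K|/|G|^k+\zeta$.*

A *pattern* is an assignment of values to a subset of the variables.

► **Lemma 10.** *For every rational $0<\eta<1$, there is a randomized polynomial-time reduction from an NP-hard promise problem to lists of $N=2^q$ patterns, each on $q$ variables, such that with probability at least $0.9$:*

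- *in the YES case, there are at most $N^\eta$ assignments such that each pattern is a restriction of one of them;*
- *in the NO case, for every assignment, at most $N^\eta$ patterns agree with it on $\eta q$ or more variables.*

*Moreover, $q$ can be made larger than any given constant.*

**Proof.** Choose a prime $k$ with $k^\eta\ge8$ and $2k^3\le2^{\eta k}$. Apply Theorem 9 with

$$G=\mathbb F_k,\qquad K=\{(\lambda+i\lambda')_{i=1}^k:\lambda,\lambda'\in\mathbb F_k\},\qquad\zeta=2^{-k(k+2)}.$$

Then $|K|=k^2$ and $\zeta\le k^{-k}$. Let $U$ be the set of all variables. Take $t$ disjoint copies of $U$, and put $q:=kt$ and $N:=2^q$. Here $t=O(\log|U|)$ is chosen with $t\ge4$ and $N^\eta\ge t|U|\log_2k+5$, and larger than any desired constant. Thus $N$ is polynomial.

The $N$ patterns are drawn independently. To draw one, choose independently for each copy a uniform constraint $(u,a)$ and a uniform $w\in K$, and give the variables $u$ of that copy the values $a+w$.

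*YES case.* Use the same good assignment $f$ on all copies. A pattern involves more than $t/k$ violated constraints with probability at most $2^t\zeta^{t/k}=2^{-t}/N$. So with probability at least $0.9$, no pattern does.

The difference between a pattern and $f$ is then a list of $t$ vectors in $\mathbb F_k^k$, of which at most $t/k$ lie outside $K$. There are at most $2^tk^{2t}(k^k)^{t/k}=(2k^3)^t\le N^\eta$ such lists. Each list defines an assignment: in every copy, add the $i$-th entry of its vector to $f$ on all of $U_i$. Every pattern is a restriction of the assignment defined by its own list.

*NO case.* Fix an assignment $f$, and consider one copy. For $z\in\mathbb F_k^k$, subtracting $z_i$ from $f$ on each $U_i$ gives another assignment. Therefore

$$\Pr[f(u)-a-w=z]=k^{-2}\Pr[f(u)-z-a\in K]\le2k^{-k}.$$

If $Z$ counts the agreements in this copy, it follows that $\mathbb E\,k^Z\le2k^{-k}(2k-1)^k\le2^{k+1}$. By independence of the copies and Markov's inequality, a pattern has $\eta q$ or more agreements with probability at most $2^{(k+1)t}k^{-\eta kt}\le1/N$.

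The number $Z'$ of such patterns thus satisfies $\mathbb E\,2^{Z'}\le(1+1/N)^N\le e$. Hence $\Pr[Z'>N^\eta]\le e\,2^{-N^\eta}$. A union bound over the $k^{t|U|}$ assignments leaves a failure probability of at most $e/32<0.1$. ◀

► **Theorem 11.** *Fix $0<\delta\le1/2$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, on every acyclic metric instance, a route $\pi$ with $c(\pi)\le n^\delta B^*$ and $\mathbb E\,p(\pi)\ge(\rho(\delta)+\varepsilon)P$. This holds even if all costs are $0$ or $1$ and $\prec$ is a disjoint union of chains.*

**Proof.** By increasing $\delta$ slightly and decreasing $\varepsilon$ if necessary, we may assume that $\delta$ is rational. Take the patterns of Lemma 10 for a small $\eta<1/6$, and fix an order of the variables. Put

$$T:=\lfloor N^{(1-3\eta)/\delta-1}/q\rfloor,\qquad L:=Tq.$$

Create a site $(i,r,u)$ for each pattern $i$, each period $r\in\{1,\dots,T\}$, and each variable $u$ of pattern $i$. Its *layer* is $(r,u)$, and layers are ordered lexicographically. Its *symbol* is the value of $u$ in pattern $i$. There are $n=NL$ sites, so $n^\delta\le N^{1-3\eta}$.

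The $L$ sites of each pattern, sorted by layer, form a harmonic chain. There are no other rewards, so $P=NP_L$. A move costs $0$ if it goes to a later layer, or to a site with the same layer and symbol. All other moves cost $1$. Moves of cost $0$ form a transitive relation, so the costs are metric.

*YES case.* Partition the patterns into at most $N^\eta$ groups, each consisting of restrictions of one assignment. Visit the groups one after the other, and visit the sites of each group in the order of their layers. This collects all rewards and pays only between groups. Hence $B^*\le N^\eta$ and $n^\delta B^*\le N^{1-2\eta}$.

*NO case.* Let $\pi$ cost at most $N^{1-2\eta}$. Cutting it at the moves of cost $1$ gives at most $M:=\lfloor N^{1-2\eta}\rfloor+1$ runs. Within a run, all sites of a layer have the same symbol. So for each period, the symbols of a run extend to an assignment.

By Lemma 10, in each period at most $MN^\eta$ chains have $\eta q$ or more sites in a single run. For large $N$, this is at most $\eta N$. The average over all chains of the quantity $\mu$ from Lemma 8 is therefore at most $2\eta$. Since $\ln q=o(\ln L)$, summing that lemma over the chains gives

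$$\frac{p(\pi)}P\le\frac12+\frac{\ln M}{2\ln L}+\eta+o(1)=\frac12+\frac{(1-2\eta)\delta}{2(1-3\eta-\delta)}+\eta+o(1).$$

As $\frac12+\frac{\delta}{2(1-\delta)}=\rho(\delta)$, this is at most $\rho(\delta)+\varepsilon/2$ for small $\eta$ and large $N$.

In the YES case, the assumed algorithm returns a route of cost at most $N^{1-2\eta}$. Its reward share exceeds $\rho(\delta)+\varepsilon/2$ with probability at least $\varepsilon/2$. In the NO case, no such route exists. A constant number of repetitions distinguishes the two cases with bounded error. ◀

Both parent problems are trivial on these instances. The LOP is solved by sorting by layer. The AHPP is solved by letting the $i$-th run visit the sites with the $i$-th symbol present in each layer.

## 5 Consequences for the TVP Objective and Its Relaxations

We now return to the objective $p(\pi)-c(\pi)$ and allow cyclic preferences. Since the optimum may have either sign, a guarantee needs separate factors for its two terms. Call a randomized polynomial-time algorithm an *$(a,\beta)$-approximation* if its output $\pi$ satisfies

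$$\mathbb E[p(\pi)-c(\pi)]\ge a\,p(\sigma)-\beta\,c(\sigma)\qquad\text{for every route }\sigma.$$

► **Theorem 12.** *Fix $0<\varepsilon<1/2$. The metric TVP with non-negative rewards has a $(\frac12-\varepsilon,O(1/\varepsilon))$-approximation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no $(\frac12+\varepsilon,n^\varepsilon)$-approximation, even on acyclic instances.*

**Proof.** Let $\kappa:=\lceil1/\varepsilon\rceil$. Given a partition of $H$ into intervals, insert $\kappa$ laps around each interval into $H$, and serve each site in an independent uniform lap. The expected objective value is at least

$$-c(H)+\sum_I\Big(\frac{1-1/\kappa}2\sum_{u\ne v\in I}p_{uv}+\sum_{u\in I,\ v\text{ after }I}p_{uv}-\kappa\,\ell(I)\Big).$$

Maximize this expression by dynamic programming. For any route $\sigma$, the partition of Lemma 1 shows that the maximum is at least $(\frac12-\varepsilon)p(\sigma)-(\alpha+\kappa(2\alpha+1))c(\sigma)$.

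For the second claim, note that $\rho(\varepsilon)<\frac12+\varepsilon$. Choose a rational $\delta\in(\varepsilon,\frac12)$ and a number $a$ with $\rho(\delta)<a<\frac12+\varepsilon$. Take the instances from the proof of Theorem 11 with small $\eta$, and scale the rewards so that $P=\lfloor N^{1-2\eta}\rfloor$.

In the NO case, routes of cost above $P$ have negative value, and all others have value at most $aP$. In the YES case, $n^\varepsilon B^*=o(P)$, so the assumed algorithm has expected value at least $(\frac12+\varepsilon-o(1))P$. No value exceeds $P$, so the algorithm exceeds $aP$ with constant probability. This again distinguishes the two cases. ◀

The strongest formulation in [15], TVP-XYB, has three kinds of variables. The variable $x_{uv}$ indicates that $v$ directly follows $u$, and $y_{uv}$ that $u$ precedes $v$. The variable $b_{uvw}$ indicates that $u,v,w$ appear in this order. The path part is linked to the ordering part by the facet-defining inequalities

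$$x_{uv}\le b_{uvw}+b_{wuv}\qquad\text{for distinct }u,v,w.\tag{5}$$

Let $\mathcal R_n$ be the set of points $(x,y,b)$ that satisfy (5) and for which $x$ and $(y,b)$ are each convex combinations of incidence vectors of routes. The two combinations may differ. Thus $\mathcal R_n$ is the relaxation of TVP-XYB strengthened by all valid inequalities in $x$ alone and in $(y,b)$ alone.

► **Theorem 13.** *Fix $0<\delta\le1/2$ and $\varepsilon>0$. For infinitely many $n$, there is an acyclic instance with symmetric metric costs and the following property. Some point of $\mathcal R_n$ has reward $P$ and a cost $B>0$, while every route of cost at most $n^\delta B$ collects at most $(\frac{1+\delta}2+\varepsilon)P$.*

**Proof.** Fix an integer $q\ge\max\{2,1/\varepsilon\}$. Take $N:=8q+1$ harmonic chains of length $L=Tq$, where $T$ is large. Place site $s$ of every chain at location $s\bmod q$. Moves within a location cost $0$, and all other moves cost $1$. Put $B:=q-1$.

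Cutting a route of cost at most $n^\delta B$ at its moves of cost $1$ gives at most $qn^\delta$ runs. Each run stays at one location, so $\mu=1/q$ in Lemma 8. Since $\ln L=\ln n-O(1)$, the reward share is at most $\frac{1+\delta}2+\frac1{2q}+o(1)$.

Let $x$ be the expected incidence vector of the following random route. Draw a uniform permutation of the chains, and visit the locations in a fixed order. At each location, go $T$ times through the permuted chains, each time taking a uniform unvisited site of the current chain at that location. This route costs $B$. We have $x_{uv}=0$ within a chain, and otherwise

$$x_{uv}\le\frac1{(N-1)T}=\frac1{8L}.$$

Let $(y,b)$ be the expected incidence vector of a second random route. Give site $s$ of chain $i$ the time $s+\xi_i$, where the $\xi_i$ are independent and uniform on $[0,2L]$, and sort by time. This route collects all rewards.

It remains to check (5) for $u$ and $v$ in different chains. The difference of two offsets has density at least $1/(4L)$ on $[-L,L]$. So with probability at least $1/(4L)$, the time of $v$ exceeds that of $u$ by an amount in $(0,1)$. In that event, no site of their two chains lies between them. A given site of a third chain does so with conditional probability at most $1/(2L)\le1/2$. Hence $b_{uvw}+b_{wuv}\ge1/(8L)\ge x_{uv}$ for every $w$. ◀

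Since $\frac{1+\delta}2<\rho(\delta)$, Theorem 7 becomes false if $B^*$ is replaced by the least cost of a point of $\mathcal R_n$ with reward $P$, whatever running time is allowed.

## 6 Conclusion

For metric costs and non-negative acyclic rewards, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a travel factor $n^\delta$ with $0<\delta\le1/2$ buys the reward share $1/(2(1-\delta))$ in polynomial time, up to an arbitrarily small constant, and no more. Theorem 13 indicates where stronger formulations must be sought. A relaxation that extends TVP-XYB and supports this trade-off needs new inequalities that couple the path variables with the ordering variables.

Our algorithm is of theoretical interest, as the degree of its running time grows with $1/\varepsilon$. The hardness proof uses asymmetric costs, and we do not know whether the same curve is optimal for symmetric ones. It also remains open to determine the trade-off relative to budgets below $B^*$, which do not allow all preferences to be met.
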